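\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\T}{\mathcal T}
\newcommand{\Law}{\mathcal L}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Observation times that determine the drift of a Langevin equation with Hurst index $H\in(0,\frac12)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Langevin equation in $\R^d$ with a smooth uniformly convex potential and additive fractional noise of Hurst index $H\in(0,\frac12)$. The drift and the noise level are unknown. One trajectory is observed at arbitrary deterministic times $t_1<t_2<\dots$ tending to infinity. Call the times $H$-thin if they are uniformly separated and fall into groups of bounded diameter whose successive distances $G_j$ satisfy $\sum G_j^{4H-4}<\infty$. We prove that for $H$-thin times the law of the sample is equivalent to that of independent groups. If the times are not $H_0$-thin, then the drift function, the noise level and the Hurst index $H\ge H_0$ have strongly consistent estimators. In particular, when the gaps tend to infinity, the drift can be estimated consistently if and only if $\sum(t_{i+1}-t_i)^{4H-4}=\infty$. For the scalar fractional Ornstein--Uhlenbeck process with known $H$ and a drift parameter of any sign, we give an explicit necessary and sufficient condition that covers every increasing sequence of times.
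\end{abstract}

\section{Introduction}

Let $B=\{B_t,\,t\in\R\}$ be a $d$-dimensional fractional Brownian motion on a complete probability space. Its coordinates are independent continuous centered Gaussian processes that vanish at zero and have increments of variance $|t-s|^{2H}$. Throughout, $H\in(0,\frac12)$. Consider the Langevin equation
\begin{equation}\label{eq}
X_t=x_0+\int_0^t b(X_s)\,ds+\sigma B_t,\qquad t\ge0,\quad \sigma>0 .
\end{equation}
For $K\in\mathbb N$, let $\mathcal B_K$ consist of the fields $b=-\nabla U$, $U\in C^3(\R^d)$, such that
\[
K^{-1}I\le\nabla^2U\le KI,\qquad |b(0)|\le K,
\]
and $\nabla^2b$ is bounded by $K$ and $K$-Lipschitz. We assume that $b\in\mathcal B=\bigcup_K\mathcal B_K$, and convergence of drifts means locally uniform convergence. For $d=1$ and $b(x)=\theta x$, the solution is the fractional Ornstein--Uhlenbeck process. In that case we shall also allow $\theta\ge0$.

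One trajectory is observed at deterministic times $0<t_1<t_2<\dots$, with gaps $g_i=t_{i+1}-t_i$. We ask for which times the drift can be estimated consistently when $\sigma$ is unknown.

For the linear equation, continuous observations were treated in \cite{KB,HNZ,CT}, high-frequency grids in \cite{BI,HNZ}, and grids with a fixed step in \cite{HH}; see also \cite{ABP}. Kubilius, Mishura, Ralchenko and Seleznjev \cite{KMRS} took $H<\frac12$, the times $k/n$, $0\le k\le n^m$, and the estimator
\begin{equation}\label{lse}
\widehat\theta_n(m)=\frac{\sum_{k<n^m}X_{k/n}\,(X_{(k+1)/n}-X_{k/n})}{\frac1n\sum_{k<n^m}X_{k/n}^2}.
\end{equation}
They proved its strong consistency for $\theta>0$ and $m>1$. They also assert consistency for $\theta<0$ and $m>\frac1{2H}$, but in that case \eqref{lse} tends to $-\infty$; see Section \ref{s:ex}.

For nonlinear drifts, the closest results are those of Panloup, Tindel and Varvenne \cite{PTV} and of Haress and Richard \cite{HR}. The first paper estimates a parametric drift through the invariant law. The second also estimates $\sigma$ and $H$. Both use equidistant times and an identifiability assumption, which they verify in special cases. All these works give sufficient conditions for particular estimators. For Gaussian processes, irregular times can be studied through the classical criteria for equivalence of measures \cite{IR}; see also \cite{Bachoc}. We know of no earlier necessary and sufficient condition on the times for equation \eqref{eq}.

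There is one evident obstacle to estimation. By self-similarity, running a solution $c$ times faster changes the parameters according to
\begin{equation}\label{speed}
(b,\sigma,H)\longmapsto(cb,\,c^H\sigma,\,H),
\end{equation}
and preserves the invariant law. The factor $c$ can therefore be learned only from the dependence between observations. The next definition describes the times at which distant observations carry too little of it.

\begin{definition}\label{d:thin}
Let $H\in[0,\frac12)$. A sequence $t_i\to\infty$ is \emph{$H$-thin} if $\inf_ig_i>0$ and the sequence can be cut into consecutive groups $\T_1,\T_2,\dots$ of uniformly bounded diameter such that
\[
\sum_jG_j^{4H-4}<\infty,\qquad G_j=\min\T_{j+1}-\max\T_j .
\]
\end{definition}

We prove a dichotomy for sequences $t_i\to\infty$ and drifts $b\in\mathcal B$. If the times are not $H_0$-thin, there is a strongly consistent estimator of the whole triple $(b,\sigma,H)$, $H\ge H_0$. It needs no parametric form of $b$ and no identifiability assumption. If the times are $H$-thin, the law of the sample is equivalent to that of independent groups. When $g_i\to\infty$, and for many other sequences, it follows that consistent estimation is possible exactly when
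\[
\sum_i(1+g_i)^{4H-4}=\infty .
\]
For example, the times $t_i=i^\gamma$, $\gamma>0$, suffice if and only if $\gamma\le1+\frac1{4-4H}$.

For the fractional Ornstein--Uhlenbeck process with known $H$, we make the criterion explicit for every increasing sequence. For a nonlinear drift and thin times with infinitely many groups of several points, we only reduce the comparison of two models to Kakutani's series. No rates of convergence are claimed.

The main step is a total variation bound for the distance between a sample of the non-Gaussian stationary solution and an independent sample, with a constant that does not depend on the sample size. It uses Gaussian interpolation, a familiar tool for decorrelation inequalities \cite{Pit,BMR}. We also borrow three other ideas: Lipschitz dependence on the noise as a source of concentration \cite{Var}, steering of the solution by a shift of the noise \cite{Hairer}, and estimation along an increasing sequence of compact sets \cite{LS}.

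Section \ref{s:cov} contains bounds for the covariances of the solution, and Section \ref{s:tv} proves the total variation bound. In Section \ref{s:rec} we construct the statistics on which the estimator is based. The main results are Theorems \ref{t:cons}--\ref{t:ou} in Section \ref{s:main}. Auxiliary lemmas are proved in Section \ref{s:aux}, and Section \ref{s:ex} gives examples.

\section{Bounds for the covariances of the solution}\label{s:cov}

Fix $\vartheta=(b,\sigma,H)$ with $b\in\mathcal B_K$. The letter $C$ denotes constants that may depend on $d$, $\vartheta$ and the numbers $\delta,R$ introduced below. They never depend on the number of observations.

Let $\mathcal W$ be the Banach space of continuous paths $w:\R\to\R^d$ with $w(u)=o(|u|)$ at infinity, normed by $\sup_u|w(u)|/(1+|u|)$. Two solutions of $dy=b(y)\,dt+\sigma\,dw$ approach each other at the rate $e^{-t/K}$. Sending the initial time to $-\infty$, we obtain a unique solution $y=\Phi(w)$ on $\R$ of at most linear growth. Gronwall's inequality, applied to $u\mapsto y_u-\sigma(w(u)-w(t))$, gives
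\[
|\Phi_t(w)|\le C+C\int_{-\infty}^te^{-(t-u)/K}|w(t)-w(u)|\,du .
\]
Thus $Y=\Phi(B)$ is a stationary process with all moments finite. Denote the law of $Y_0$ by $\pi$. By Lemma \ref{l:gir}, the sequences $(X_{t_i})$ and $(Y_{t_i})$ have equivalent laws, so we may work with $Y$.

Let $J_{t,u}$, $u\le t$, solve $\partial_tJ_{t,u}=\nabla b(y_t)J_{t,u}$ with $J_{u,u}=I$. Its operator norm is at most $e^{-(t-u)/K}$. Write $D$ for the derivative with respect to $w$. Variation of constants shows that $\Phi_t$ is Lipschitz on $\mathcal W$ and that
\begin{gather}
D\Phi_t[h]=\sigma\int\nu_t(du)\,h(u),\qquad
\nu_t(du)=I\delta_t(du)+\ind_{u<t}\,J_{t,u}\nabla b(y_u)\,du,\label{der}\\
DJ_{t,u}[h]=\int_u^tJ_{t,v}\,\nabla^2b(y_v)\big[D\Phi_v[h]\big]\,J_{v,u}\,dv.\label{der2}
\end{gather}
Since $\partial_uJ_{t,u}=-J_{t,u}\nabla b(y_u)$, we have $D\Phi_t[h]=\sigma\int_{-\infty}^tJ_{t,u}\dot h(u)\,du$ for Lipschitz $h$. Moreover,
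\[
\nu_t(\R)=0,\qquad \int u\,\nu_t(du)=\chi_t:=\int_{-\infty}^tJ_{t,u}\,du .
\]

For an $\R^d$-valued measure $\nu$ on $\R$, put
\[
\|\nu\|_t=\int(1+|u-t|)^3\,|\nu|(du),\qquad \bar\nu=\int u\,\nu(du).
\]
Call $\nu$ \emph{balanced} if $\nu(\R)=0$ and $\|\nu\|_0<\infty$. The rows of $\nu_t$ are balanced, with $\|\cdot\|_t\le C$ for every $w$. By \eqref{der2}, the derivative of each entry of $\chi_t$ is a mixture of rows of $\nu_v$, $v\le t$, with weights bounded by $Ce^{-(t-v)/K}$. Hence it has the same two properties.

For balanced measures, the covariance of $\int B\cdot d\nu$ and $\int B\cdot d\nu'$ is
\begin{equation}\label{form}
\langle\nu,\nu'\rangle=-\frac12\iint|u-v|^{2H}\nu(du)\cdot\nu'(dv)
=c_H\int_\R\widehat\nu(\xi)\cdot\overline{\widehat{\nu'}(\xi)}\;|\xi|^{-1-2H}\,d\xi .
\end{equation}

\begin{lemma}\label{l:form}
Let $\nu,\nu'$ be balanced, $\|\nu\|_s\le1$, $\|\nu'\|_t\le1$, and $\tau=t-s\ge0$. Then $|\langle\nu,\nu'\rangle|\le C(1+\tau)^{2H-2}$. If $\tau\ge1$, then
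\[
\big|\langle\nu,\nu'\rangle+H(1-2H)\,\tau^{2H-2}\,\bar\nu\cdot\bar\nu'\big|\le C\tau^{2H-3}.
\]
\end{lemma}

\begin{proof}
For $\tau\le1$ the first bound is clear from \eqref{form}. For $\tau\ge1$ and all real $x$,
\[
\big||\tau+x|^{2H}-\tau^{2H}-2H\tau^{2H-1}x-H(2H-1)\tau^{2H-2}x^2\big|\le C\tau^{2H-3}|x|^3 .
\]
This is Taylor's formula if $|x|\le\tau/2$. Otherwise each term on the left satisfies the bound separately. Take $x=(v-t)-(u-s)$ and integrate against $\nu(du)\cdot\nu'(dv)$. The constant and linear terms vanish, and $x^2$ integrates to $-2\bar\nu\cdot\bar\nu'$. This proves the second bound, which implies the first.
\end{proof}

We use two facts of Gaussian analysis; see \cite{NP}. Let $W$ be a centered Gaussian element of $\mathcal W$ with covariance form $\langle\cdot,\cdot\rangle_W$. The first fact is the Poincar\'e inequality $\Var\phi(W)\le\E\langle D\phi,D\phi\rangle_W$. For the second, take independent copies $W^j$ of $W$ and put $W_\alpha^j=\sqrt\alpha\,W+\sqrt{1-\alpha}\,W^j$. Let $\phi_1,\dots,\phi_n$ be Lipschitz and G\^ateaux differentiable, and also bounded if $n>2$. Then for $0<\alpha<1$,
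\begin{equation}\label{interp}
\frac{d}{d\alpha}\E\prod_j\phi_j(W^j_\alpha)
=\sum_{j<l}\E\Big[\big\langle D\phi_j(W_\alpha^j),D\phi_l(W_\alpha^l)\big\rangle_W\prod_{k\ne j,l}\phi_k(W_\alpha^k)\Big].
\end{equation}
Indeed, the expectation on the left equals $\E\prod_jP_\tau\phi_j(W)$, where $P_\tau=e^{\tau L}$ is the Ornstein--Uhlenbeck semigroup and $\alpha=e^{-2\tau}$. Formula \eqref{interp} then follows from $\E[F\,LG]=-\E\langle DF,DG\rangle_W$ and $DP_\tau=e^{-\tau}P_\tau D$.

Put $r(t)=\E\big[(Y_0-\E Y_0)\cdot(Y_t-\E Y_t)\big]$.

\begin{lemma}\label{l:cov}
$(i)$ Let the times $u_1,\dots,u_n$ be at mutual distances at least $\delta>0$. If $F\in C^1(\R^{dn})$ has a gradient of polynomial growth, then
\[
\Var F(Y_{u_1},\dots,Y_{u_n})\le C\,\E|\nabla F(Y_{u_1},\dots,Y_{u_n})|^2 .
\]
$(ii)$ As $t\to\infty$,
\[
r(t)=-At^{2H-2}+O(t^{2H-3}),\qquad A=\sigma^2H(1-2H)\,|\E\chi_0|^2>0,
\]
where $|\cdot|$ is the Frobenius norm.
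\end{lemma}

\begin{proof}
$(i)$ By \eqref{der} and Lemma \ref{l:form},
\[
\langle DF,DF\rangle\le C\sum_{k,l}|\nabla_kF|\,|\nabla_lF|\,(1+|u_k-u_l|)^{2H-2}.
\]
The kernel has bounded row sums, since $2H-2<-1$. So the right side is at most $C|\nabla F|^2$, and the Poincar\'e inequality applies.

$(ii)$ Apply \eqref{interp} with $W=B$ to the coordinates of $\Phi_0$ and $\Phi_t$. Lemma \ref{l:form} gives
\[
r(t)=-\sigma^2H(1-2H)t^{2H-2}\int_0^1\E\tr\big(\chi_0(W_\alpha^1)\chi_t(W^2_\alpha)^{\top}\big)\,d\alpha+O(t^{2H-3}).
\]
Now apply \eqref{interp} to the entries of $\chi_0$ and $\chi_t$. It shows that the last expectation is $|\E\chi_0|^2+O(t^{2H-2})$, uniformly in $\alpha$. This proves the expansion.

The process $\chi_t$ is bounded and stationary, and $\dot\chi_t=\nabla b(Y_t)\chi_t+I$. In particular, it is not identically zero. Differentiating the constant $\E|\chi_t|^2$, we get $\tr\E\chi_0\ge K^{-1}\E|\chi_0|^2>0$. Hence $A>0$.
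\end{proof}

For a linear drift, the expansion in $(ii)$ is due to Cheridito, Kawaguchi and Maejima \cite{CKM}.

\section{Bounds for the distance from independence}\label{s:tv}

In this section $\T_1,\dots,\T_n$ are consecutive groups of times. Each has diameter at most $R$, and any two times are at distance at least $\delta$. Put $s_j=\max\T_j$, $G_j=\min\T_{j+1}-s_j$ and $Y_{\T_j}=(Y_t)_{t\in\T_j}$. By stationarity we may assume that all the times exceed $1$.

We first extract from the noise an independent Gaussian vector near each observation. Put $\varepsilon=\min(\delta/3,1/(2K))$. Fix a smooth function $h$ supported in $[-\varepsilon,\varepsilon]$, nondecreasing on $[-\varepsilon,0]$, with $h(0)=1$. For each observation time $a$, let $h_a=\kappa h(\cdot-a)$, where $\kappa>0$. These functions have disjoint supports, and $|\xi|^{1+2H}\le1+\xi^2$. Hence \eqref{form} and the Cauchy--Schwarz inequality give, for $z_a\in\R^d$ and balanced $\nu$,
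\[
\Big|\sum_az_a\cdot\int h_a\,d\nu\Big|^2\le C\kappa^2\langle\nu,\nu\rangle\sum_a|z_a|^2 .
\]
Fix $\kappa$ so that $C\kappa^2\le1$. Then the form
\[
\langle\nu,\nu'\rangle_0=\langle\nu,\nu'\rangle-\sum_a\int h_a\,d\nu\cdot\int h_a\,d\nu'
\]
is nonnegative definite. We may therefore assume that
\begin{equation}\label{split}
B=W+\sum_aZ_ah_a,
\end{equation}
where $W$ is Gaussian with covariance form $\langle\cdot,\cdot\rangle_0$, the $Z_a$ are standard normal vectors, and all of them are independent. The subtracted sum is at most $C\iint_{|u-v|\le1}|\nu|(du)\,|\nu'|(dv)$, and hence at most $C\|\nu\|_s\|\nu'\|_t(1+|t-s|)^{-3}$. So Lemma \ref{l:form} gives
\begin{equation}\label{form0}
|\langle\nu,\nu'\rangle_0|\le C\|\nu\|_s\|\nu'\|_t\,(1+|t-s|)^{2H-2}.
\end{equation}

Write $Z^j=(Z_a)_{a\in\T_j}$ and define
\[
\Psi_j(z,w)=\Big(\Phi_t\Big(w+\sum_{a\in\T_j}z_ah_a\Big)\Big)_{t\in\T_j},\qquad
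\omega_j(du)=\sum_{t\in\T_j}\delta_t(du)+\ind_{u\le s_j}e^{-(s_j-u)/K}du .
\]

\begin{lemma}\label{l:psi}
The following statements hold uniformly in $j$, $z$ and $w,w'\in\mathcal W$.

$(i)$ The map $\Psi_j(\cdot,w)$ is a $C^2$ diffeomorphism of $\R^{d|\T_j|}$. The quantities $\partial_z\Psi_j$, $(\partial_z\Psi_j)^{-1}$ and $\partial_z^2\Psi_j$ are bounded.

$(ii)$ The components of $D\Psi_j$ and $\partial_zD\Psi_j$ are balanced measures dominated by $C\omega_j$.

$(iii)$ The Kullback--Leibler divergence satisfies
\[
\KL\big(\Law(\Psi_j(Z^j,w))\,\big\|\,\Law(\Psi_j(Z^j,w'))\big)\le C\Big(\int|w-w'|\,d\omega_j\Big)^2 .
\]
\end{lemma}

\begin{proof}
We begin with $(ii)$. The claim for $D\Psi_j$ is \eqref{der}. The derivative of the solution with respect to $z$ is bounded and vanishes before the time $s_j-R-\varepsilon$. So \eqref{der2} gives $|\partial_z(J_{t,u}\nabla b(y_u))|\le Ce^{-(t-u)/K}$ for $t\in\T_j$. Differentiation preserves zero total mass, and $(ii)$ follows.

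$(i)$ Testing the measures in $(ii)$ against the functions $h_a$ bounds $\partial_z\Psi_j$ and $\partial^2_z\Psi_j$. The component of $\Psi_j$ at time $a$ does not depend on $z_{a'}$ for $a'>a$. Its derivative in $z_a$ is $\sigma\int_{a-\varepsilon}^aJ_{a,u}\dot h_a(u)\,du$. Here $\dot h_a\ge0$ and $|J_{a,u}-I|\le K\varepsilon\le\frac12$, so this matrix is within $\sigma\kappa/2$ of $\sigma\kappa I$. Thus $\Psi_j(\cdot,w)$ can be inverted globally, one component after another. The derivative of the inverse is bounded because $|\T_j|\le1+R/\delta$.

$(iii)$ Put $\eta=\int|w-w'|\,d\omega_j$ and $F=\Psi_j(\cdot,w')^{-1}\circ\Psi_j(\cdot,w)$. By $(i)$ and $(ii)$,
\[
|F(z)-z|+|\nabla F(z)-I|\le C\eta .
\]
Also, $\nabla F$ is bounded and $\det\nabla F\ge1/C$. Write $Z=Z^j$. A change of variables and Gaussian integration by parts show that the divergence equals
\[
\E\Big[\tfrac12|F(Z)-Z|^2+\tr(\nabla F(Z)-I)-\log\det\nabla F(Z)\Big].
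\]
The last two terms together are at most $C|\nabla F(Z)-I|^2$, which proves $(iii)$.
\end{proof}

\begin{proposition}\label{p:tv}
There is a constant $C=C(d,\vartheta,\delta,R)$ such that
\[
\Big\|\Law(Y_{\T_1},\dots,Y_{\T_n})-\bigotimes_{j=1}^n\Law(Y_{\T_j})\Big\|_{TV}\le C\Big(\sum_{j=1}^{n-1}G_j^{4H-4}\Big)^{1/2}.
\]
The same bound holds for infinitely many groups.
\end{proposition}

\begin{proof}
Let $P$ and $Q$ be the two laws in the statement. With $W$ as in \eqref{split} and $W_\alpha^j$ as in \eqref{interp}, put
\[
F_\alpha=\big(\Psi_j(Z^j,W_\alpha^j)\big)_{j\le n},\qquad P_\alpha=\Law(F_\alpha).
\]
We compare $P$ with $P_1$ and $Q$ with $P_0$, and then $P_1$ with $P_0$.

\emph{Step 1.} We have $Y_{\T_j}=\Psi_j(Z^j,W+k_j)$, where $k_j$ is the sum of $Z_ah_a$ over the earlier groups. Since the times are $\delta$-separated,
\[
\E\Big(\int|k_j|\,d\omega_j\Big)^2\le Ce^{-2G_{j-1}/K}\le CG_{j-1}^{4H-4},\qquad j\ge2 .
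\]
Condition on $W$. The first $j-1$ groups of observations then determine $Z^1,\dots,Z^{j-1}$, and hence $k_j$. The groups of $F_1$ are conditionally independent. The chain rule and convexity of the divergence, together with Lemma \ref{l:psi}$(iii)$, give
\[
\KL(P\|P_1)\le C\sum_jG_j^{4H-4}.
\]
Applying convexity to each factor gives the same bound for $\KL(Q\|P_0)$. By Pinsker's inequality, it remains to compare $P_1$ with $P_0$.

\emph{Step 2.} Let the functions $f_j$ be smooth and bounded, with bounded gradients. Put $\phi_j(w)=\E f_j(\Psi_j(Z^j,w))$. Define the vector of measures $v_j=(\partial_z\Psi_j)^{-1}D\Psi_j$ and the measure
\[
\mu_j(z,w)=z\cdot v_j(z,w)-\operatorname{div}_zv_j(z,w).
\]
By Lemma \ref{l:psi}, $\mu_j$ is balanced and $\|\mu_j(z,w)\|_{s_j}\le C(1+|z|)$. The chain rule gives $D(f_j\circ\Psi_j)=\partial_z(f_j\circ\Psi_j)\cdot v_j$. Gaussian integration by parts in $z$ therefore yields
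\begin{equation}\label{ibp}
D\phi_j(w)=\E\big[f_j(\Psi_j(Z^j,w))\,\mu_j(Z^j,w)\big],\qquad \E\mu_j(Z^j,w)=0 .
\end{equation}
Substituting this into \eqref{interp}, we obtain for $f=f_1\otimes\dots\otimes f_n$
\[
\int f\,d(P_1-P_0)=\int_0^1\E[f(F_\alpha)\,\Xi_\alpha]\,d\alpha,\qquad
\Xi_\alpha=\sum_{j<l}\big\langle\mu_j(Z^j,W_\alpha^j),\mu_l(Z^l,W_\alpha^l)\big\rangle_0 .
\]
Both sides are integrals of $f$ against finite signed measures, and such products determine these measures. So the identity holds for all bounded Borel $f$, and $\|P_1-P_0\|_{TV}\le\sup_\alpha\E|\Xi_\alpha|$.

The terms of $\Xi_\alpha$ are orthogonal in $L^2$. Indeed, in a product of two different terms some index $j$ occurs only once, and integration over $Z^j$ gives zero by \eqref{ibp}. Put $p=4-4H>2$. Then \eqref{form0} and Jensen's inequality give
\[
\E\Xi_\alpha^2\le C\sum_{k\ge1}\sum_j(G_j+\dots+G_{j+k-1})^{-p}
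\le C\sum_{k\ge1}k^{-p-1}\sum_j\sum_{i=j}^{j+k-1}G_i^{-p}
\le C\sum_iG_i^{-p}.
\]
This proves the bound for finite $n$. For infinitely many groups, the distance is the limit of the finite-dimensional distances.
\end{proof}

\section{How to recover the time scale}\label{s:rec}

Assume that $t_i\to\infty$ and fix $H_0\in[0,\frac12)$. Let $\mathcal P(H_0)$ be the set of all $\vartheta=(b,\sigma,H)$ with $b\in\mathcal B$, $\sigma>0$, $0<H<\frac12$ and $H\ge H_0$.

Let $\Lambda$ map a parameter set into a metric space. We call $\Lambda$ \emph{recoverable} if there are statistics $\widehat\Lambda_n$ such that, for every $\vartheta$,
\[
\operatorname{dist}(\widehat\Lambda_n,\Lambda(\vartheta))=O(1/n)\quad\text{a.s.}
\]
Each $\widehat\Lambda_n$ must use a fixed finite set of the values $Y_{t_i}$, but this set may be arbitrarily large. We shall repeatedly use that errors of order $n^{-2}$ in $L^2$ are $O(1/n)$ almost surely, by the Chebyshev inequality and the Borel--Cantelli lemma.

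\begin{lemma}\label{l:select}
Let the parameter set be an increasing union of compact metrizable sets $\mathcal P_K$. Suppose that $\Lambda$ is recoverable, injective, and continuous on each $\mathcal P_K$. Then $\vartheta$ has a strongly consistent estimator.
\end{lemma}

\begin{proof}
Fix a dense sequence in each $\mathcal P_K$. Take the least $K$ whose sequence contains a point $\vartheta'$ with $\operatorname{dist}(\widehat\Lambda_n,\Lambda(\vartheta'))<n^{-1/2}$. Let $\widehat\vartheta_n$ be the first such point, or a fixed point if there is no such $K$. If $\vartheta\in\mathcal P_{K_0}$, then almost surely $\widehat\vartheta_n\in\mathcal P_{K_0}$ for large $n$, and $\Lambda(\widehat\vartheta_n)\to\Lambda(\vartheta)$. Compactness and injectivity give $\widehat\vartheta_n\to\vartheta$. Given $N$ observations, use $\widehat\vartheta_n$ with the largest $n\le N$ for which it can be computed.
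\end{proof}

\begin{lemma}\label{l:rec}
On $\mathcal P(H_0)$ the following statements hold.

$(i)$ The law $\pi$ is recoverable in a metric of weak convergence.

$(ii)$ If $\inf_ig_i=0$, then $(H,\log\sigma)$ is recoverable.

$(iii)$ If $\inf_ig_i>0$ and the times are not $H_0$-thin, then $(H,\log A)$ is recoverable.
\end{lemma}

\begin{proof}
$(i)$ Use the distance between characteristic functions in $L^2(e^{-|x|^2}dx)$. Take the empirical law of the observations at $n^4$ times that are $1$-separated. By Lemma \ref{l:cov}$(i)$, its mean squared distance from $\pi$ is at most $Cn^{-4}$.

In $(ii)$ and $(iii)$, let $q$ denote $\log\sigma$ and $\log A$, respectively. We shall construct statistics
\begin{equation}\label{two}
S_n=q+f_n(H)+O(1/n)\quad\text{a.s.},
\end{equation}
where the $f_n$ are known smooth functions on $[H_0,\frac12]$ with
\begin{equation}\label{slopes}
\inf|f_{n+1}'|\ge2L_n,\qquad L_n:=\sup|f_n'|\ge1 .
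\end{equation}
This is enough. Let $\widehat H_n$ minimize $|S_{n+1}-S_n-f_{n+1}+f_n|$ over $[H_0,\frac12]$. Since $|f_{n+1}'-f_n'|\ge L_n$, we get $L_n|\widehat H_n-H|=O(1/n)$. Consequently $S_n-f_n(\widehat H_n)=q+O(1/n)$.

$(ii)$ Choose pairs of observation times $u_k$, $u_k+\ell_k$ with $\ell_1\le\frac13$, $0<\ell_{k+1}\le\ell_k^2$ and $u_{k+1}\ge u_k+2$. The first coordinate $\Delta_k$ of $Y_{u_k+\ell_k}-Y_{u_k}$ has the form
\[
\Delta_k=\sigma\ell_k^H(N_k+e_k),\qquad \E|e_k|\le C\ell_k^{1/2},
\]
where the $N_k$ are the normalized increments of the noise. By the Borel--Cantelli lemma, almost surely $|e_k|\le\ell_k^{1/3}$ and $|N_k|\ge\ell_k^{1/6}$ for large $k$. Hence the differences $\log|N_k+e_k|-\log|N_k|$ are absolutely summable.

For $k\ne l$ we have $|\E N_kN_l|\le C(\ell_k\ell_l)^{1/2}$. The Hermite expansion gives the same bound for the covariance of $\log|N_k|$ and $\log|N_l|$. Divide the indices into consecutive blocks, the $n$th of size $n^4$. The average of $\log|N_k|$ over the $n$th block then has variance at most $Cn^{-4}$. Let $S_n$ be the block average of $\log|\Delta_k|-\E\log|N_1|$, and let $f_n(H)$ be the block average of $H\log\ell_k$. Then \eqref{two} and \eqref{slopes} hold.

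$(iii)$ We claim that for every $M\ge1$ there are disjoint pairs of observation times whose lags $\ell$ exceed $M$ and satisfy $\sum\ell^{4H_0-4}=\infty$. Cut the sequence at all gaps larger than $M$. Suppose first that the pieces have uniformly bounded diameter. Since the times are not $H_0$-thin, $\sum_{g_i>M}g_i^{4H_0-4}=\infty$, and we keep either the even or the odd indices $i$. Otherwise the pieces contain infinitely many disjoint pairs with lags in $(M,2M]$. The claim follows in both cases.

We can now choose finite families $E_n$ of disjoint pairs $e=(u_e,u_e+\ell_e)$ such that
\[
\mathcal E_n:=\sum_{e\in E_n}\ell_e^{4H_0-4}\ge n^4,\qquad \min_{E_n}\ell_e\ge n+2,\qquad \min_{E_{n+1}}\ell_e\ge\big(\max_{E_n}\ell_e\big)^2 .
\]
Put $w_e=\ell_e^{2H_0-2}$. By Lemma \ref{l:cov}$(i)$, the trace $\widehat V_n$ of the sample covariance matrix of sufficiently many observations estimates $r(0)$ with $L^2$ error at most $C/\sum_{E_n}w_e$. Define
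\[
Q_n=\sum_{e\in E_n}w_e\Big(\tfrac12|Y_{u_e+\ell_e}-Y_{u_e}|^2-\widehat V_n\Big),\qquad
f_n(H)=\log\sum_{e\in E_n}\ell_e^{2H+2H_0-4}.
\]
The pairs are disjoint, so Lemma \ref{l:cov}$(i)$ shows that $Q_n$ is within $C\mathcal E_n^{1/2}$ in $L^2$ of $-\sum_ew_er(\ell_e)$. By Lemma \ref{l:cov}$(ii)$,
\[
-\sum_{e\in E_n}w_er(\ell_e)=Ae^{f_n(H)}\big(1+O(1/n)\big).
\]
Since $H\ge H_0$, we have $e^{f_n(H)}\ge\mathcal E_n$. The relative random error is therefore at most $Cn^{-2}$ in $L^2$, and $S_n=\log|Q_n|$ satisfies \eqref{two}. Finally, $f_n'$ is a weighted average of the numbers $2\log\ell_e$, $e\in E_n$. This gives \eqref{slopes}.
\end{proof}

\section{Main consistency results}\label{s:main}

An estimator is a sequence of Borel functions of $(X_{t_1},\dots,X_{t_N})$. It is consistent if it converges in probability to the true value for every parameter in the model, and strongly consistent if it converges almost surely. If two parameters with different drifts give equivalent laws of $(X_{t_i})$, then the drift has no consistent estimator.

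\begin{theorem}\label{t:cons}
Let $H_0\in[0,\frac12)$. If $t_i\to\infty$ and the times are not $H_0$-thin, then $(b,\sigma,H)$ has a strongly consistent estimator on $\mathcal P(H_0)$.
\end{theorem}

\begin{proof}
Put $\Lambda=(\pi,H,\log\sigma)$ if $\inf g_i=0$, and $\Lambda=(\pi,H,\log A)$ otherwise. This map is recoverable by Lemma \ref{l:rec}. By Lemma \ref{l:ident}, two parameters with the same $\pi$ and $H$ are related by \eqref{speed}. That transformation multiplies $\sigma$ by $c^H$. It replaces $r(t)$ by $r(ct)$, and so multiplies $A$ by $c^{2H-2}$. Hence $\Lambda$ is injective.

Let $\mathcal P_K$ consist of the $\vartheta\in\mathcal P(H_0)$ with $b\in\mathcal B_K$, $\sigma\in[\frac1K,K]$ and $H\in[\frac1K,\frac12-\frac1K]$. This set is compact by the Arzel\`a--Ascoli theorem. For $b\in\mathcal B_K$, the values $\Phi_0(w)$ and $\chi_0(w)$ are jointly continuous in $(b,\sigma,w)$, by exponential contraction, and $\chi_0$ is bounded. The law of $B$ in $\mathcal W$ is weakly continuous in $H$. Thus $\Lambda$ is continuous on $\mathcal P_K$.

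Lemma \ref{l:select} now gives a strongly consistent estimator based on $(Y_{t_i})$. By Lemma \ref{l:gir}$(ii)$, the same estimator is strongly consistent for $(X_{t_i})$.
\end{proof}

\begin{theorem}\label{t:thin}
Let $b\in\mathcal B$, $\sigma>0$, and let the times be $H$-thin with groups $\T_j$. Then the law of $(X_{t_i})_{i\ge1}$ is equivalent to $\bigotimes_j\Law(Y_{\T_j})$. If all but finitely many groups are single points, this law is equivalent to $\pi^{\otimes\mathbb N}$. In that case all the parameters $(cb,c^H\sigma,H)$, $c>0$, give equivalent laws.
\end{theorem}

\begin{proof}
Let $P$ be the law of $(Y_{t_i})$ and $Q$ the product law. Write $P_{>n}$ and $Q_{>n}$ for their marginals on the groups $j>n$. By Proposition \ref{p:tv}, $\|P_{>n}-Q_{>n}\|_{TV}\to0$.

By Lemma \ref{l:gir}$(i)$, $P$ is equivalent to each of its translates in the coordinates of the first $n$ groups. It is therefore equivalent to its convolution with a Gaussian law in those coordinates, and hence to $\mathrm{Leb}\otimes P_{>n}$. In the same way, $Q$ is equivalent to $\mathrm{Leb}\otimes Q_{>n}$.

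Let $Q(N)=0$. Denote by $N_n$ the set of values of the groups $j>n$ for which the section of $N$ has positive Lebesgue measure. Then $Q_{>n}(N_n)=0$, and
\[
P(N)\le P_{>n}(N_n)\le\|P_{>n}-Q_{>n}\|_{TV}\to0 .
\]
The same argument applies with $P$ and $Q$ exchanged. Lemma \ref{l:gir}$(ii)$ transfers the result to $X$. The last two statements follow because each $\Law(Y_{\T_j})$ is equivalent to Lebesgue measure and \eqref{speed} preserves $\pi$.
\end{proof}

Suppose that the times are thin for the Hurst indices of two models. By Theorem \ref{t:thin} and Kakutani's theorem \cite{Kak}, the two laws of the sample are equivalent if the squared Hellinger distances between their group laws are summable, and singular otherwise. For many sequences, the groups play no role.

\begin{theorem}\label{t:iff}
Let $H_0\in(0,\frac12)$. Assume that there is no subsequence along which $g_i$ stays bounded while $g_{i+1}\to\infty$. This holds, for example, if the gaps are bounded, are monotone, or tend to infinity. Then the following statements are equivalent.

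$(i)$ The triple $(b,\sigma,H)$ has a strongly consistent estimator on $\mathcal P(H_0)$.

$(ii)$ The drift $b\in\mathcal B$ has a consistent estimator when $H=H_0$ is known and $\sigma$ is unknown.

$(iii)$ $t_i\to\infty$ and $\sum_i(1+g_i)^{4H_0-4}=\infty$.
\end{theorem}

\begin{proof}
Clearly $(i)$ implies $(ii)$. If the times are bounded, then $(ii)$ fails by Lemma \ref{l:gir}$(iii)$. If the series converges, then the times are $H_0$-thin with one-point groups, and $(ii)$ fails by Theorem \ref{t:thin}. So $(ii)$ implies $(iii)$.

Assume $(iii)$, and suppose that the times are $H_0$-thin. Since $G_j\to\infty$, the assumption on the gaps forces all but finitely many groups to be single points. Then the series converges, a contradiction. Hence Theorem \ref{t:cons} gives $(i)$.
\end{proof}

For the linear equation we can remove the assumption on the gaps and allow both signs of the drift.

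\begin{theorem}\label{t:ou}
Let $d=1$ and $b(x)=\theta x$, where $\theta\in\R$ and $\sigma>0$ are unknown.

$(i)$ If $t_i\to\infty$ and the times are not $H_0$-thin, then $\theta$ has a strongly consistent estimator when $H\in(0,\frac12)$, $H\ge H_0$, is also unknown.

$(ii)$ Let $H\in(0,\frac12)$ be known. Then $\theta$ has a consistent estimator if and only if $t_i\to\infty$ and
\begin{equation}\label{crit}
\sum_{i\ge1}\sum_{k=1}^2\frac{\min\{1,\,|t_{i+k}-t_i-a|\}^2}{(1+t_{i+k}-t_i)^{4-4H}}=\infty\qquad\text{for every }a>0 .
\end{equation}
In that case the estimator can be chosen strongly consistent.
\end{theorem}

\begin{proof}
We first reduce the construction of estimators to the case $\theta<0$. Choose observation times $u_n\ge e^n$. If $\theta>0$, then $e^{-\theta t}X_t$ converges almost surely to a nondegenerate Gaussian variable, so $u_n^{-1}\log|X_{u_n}|\to\theta$. If $\theta=0$, the Borel--Cantelli lemma gives $\log u_n<|X_{u_n}|<u_n$ for large $n$. If $\theta<0$, it gives $|X_{u_n}|\le\log u_n$ for large $n$. So we use $u_n^{-1}\log|X_{u_n}|$ when $|X_{u_n}|>\log u_n$, and otherwise an estimator designed for $\theta<0$. Part $(i)$ now follows from Theorem \ref{t:cons}.

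For $(ii)$, write $\lambda=-\theta>0$ and $r(t)=V\rho(\lambda t)$, as in Lemma \ref{l:rho}.

\emph{Necessity.} Bounded times are excluded by Lemma \ref{l:gir}$(iii)$. Suppose that the series in \eqref{crit} converges for some $a$. Then for large $i$ both $g_i$ and $g_i+g_{i+1}$ lie in $(\frac34a,\frac54a)\cup(3a+1,\infty)$. In particular, two successive gaps cannot both lie in the first interval. Cut the sequence at the gaps larger than $3a+1$. The times are $H$-thin, and all but finitely many groups are single points or pairs. The lags $\ell_j$ of the pairs satisfy $\sum(\ell_j-a)^2<\infty$.

By Lemma \ref{l:rho}, there are $\lambda\ne\lambda'$ with $\rho(\lambda a)=\rho(\lambda'a)$. Choose the two noise levels so that the variances $V$ agree. The two Gaussian laws of the $j$th pair then have Hellinger distance $O(|\ell_j-a|)$. By Theorem \ref{t:thin} and Kakutani's theorem, the two laws of the sample are equivalent.

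\emph{Sufficiency.} By $(i)$ we may assume that the times are $H$-thin. The terms of \eqref{crit} that join different groups have a finite sum. Hence the lags $t_{i+k}-t_i$, $k=1,2$, inside the groups form an infinite sequence, and they alone make the series diverge. They lie in a compact subset of $(0,\infty)$.

Let $a$ be a limit point of these lags. Average $Y_uY_{u+\ell}$ over $L$ disjoint pairs with $|\ell-a|\le L^{-1/2}$. By Lemma \ref{l:cov}$(i)$, this estimates $r(a)$ with $L^2$ error at most $CL^{-1/2}$. So $r(a)$ is recoverable, and so is $V=r(0)$. If there are two limit points $a_1\ne a_2$, take $\Lambda=(V,r(a_1),r(a_2))$.

Otherwise the lags converge to some $a$. Since the times are separated, all but finitely many groups then have at most two points. The pairs $(u_j,u_j+\ell_j)$ satisfy $\sum(\ell_j-a)^2=\infty$. Choose finitely many of them with $|\ell_j-a|\le1/n$ and $\mathcal E:=\sum(\ell_j-a)^2\ge n^4$, and form
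\[
\mathcal E^{-1}\sum_j(\ell_j-a)\big(Y_{u_j}Y_{u_j+\ell_j}-r(a)\big).
\]
This variable has mean $r'(a)+O(1/n)$ and variance at most $C/\mathcal E$. Replacing $r(a)$ by the estimator above, with $L$ large enough, changes it by at most $Cn^{-2}$ in $L^2$. So $\Lambda=(V,r(a),r'(a))$ is recoverable.

In both cases $\Lambda$ is continuous in $(\lambda,V)$, and it is injective by Lemma \ref{l:rho}. Lemmas \ref{l:select} and \ref{l:gir}$(ii)$ complete the proof.
\end{proof}

\section{Auxiliary results}\label{s:aux}

The first lemma collects standard consequences of Girsanov's theorem; compare \cite{Hairer,NO}.

\begin{lemma}\label{l:gir}
$(i)$ If $h\in C^1$ has compact support in $(0,\infty)$, then $Y$ and $Y+h$ have equivalent laws. In particular, the law of $Y$ at finitely many distinct times is equivalent to Lebesgue measure.

$(ii)$ For every $t_1>0$, the laws of $X$ and $Y$ on $[t_1,\infty)$ are equivalent.

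$(iii)$ On a bounded interval, the laws of $X$ for two Lipschitz drifts and the same $x_0,\sigma,H$ are equivalent.
\end{lemma}

\begin{proof}
Use the Mandelbrot--Van Ness representation
\[
B_t=c\int\big((t-s)_+^{H-1/2}-(-s)_+^{H-1/2}\big)\,d\beta_s,
\]
and let $(\mathcal F_t)$ be generated by the past increments of the Wiener process $\beta$. Let $u$ be progressively measurable, zero outside $[0,T]$, and bounded by a finite $\mathcal F_0$-measurable variable $\zeta$. Adding $\int_0^\cdot u_s\,ds$ to $B$ amounts to adding $\int_0^\cdot v_s\,ds$ to $\beta$, where
\[
v_t=c'\,\ind_{t>0}\int_0^t(t-s)^{-H-1/2}u_s\,ds,\qquad \int_0^\infty|v_t|^2dt\le C_T\zeta^2 .
\]
Novikov's condition holds conditionally on $\mathcal F_0$. Hence $B+\int_0^\cdot u_s\,ds$ and $B$ have equivalent laws.

$(i)$ We have $Y+h=\Phi(B+\int_0^\cdot u_s\,ds)$ with $\sigma u=\dot h+b(Y)-b(Y+h)$, which is bounded. For the second statement, note that a law equivalent to all its translates is equivalent to its convolution with a Gaussian law.

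$(ii)$ Take a smooth $\psi$ with $\psi(0)=1$ and $\psi=0$ on $[t_1,\infty)$. The process $Y_t+\psi(t)(x_0-Y_0)$ solves \eqref{eq} with a shifted noise for which $|u|\le C|x_0-Y_0|$. It equals $Y$ on $[t_1,\infty)$.

$(iii)$ The solution $\widetilde X$ with drift $\widetilde b$ solves the equation with drift $b$ and the shift $\sigma u=(\widetilde b-b)(\widetilde X)\ind_{[0,T]}$. Truncate $u$ at level $M$ and let $M\to\infty$. Since $\P(\sup|u|>M)\to0$, the law of $\widetilde X$ is absolutely continuous with respect to that of $X$. Now exchange the two drifts.
\end{proof}

The next lemma is a short convexity argument.

\begin{lemma}\label{l:ident}
Let $b,\widetilde b\in\mathcal B$. If $(b,\sigma,H)$ and $(\widetilde b,\widetilde\sigma,H)$ have the same law $\pi$, then $\widetilde b=cb$ with $c=(\widetilde\sigma/\sigma)^{1/H}$.
\end{lemma}

\begin{proof}
By \eqref{speed} we may assume that $\sigma=\widetilde\sigma$. Let $b=-\nabla U$ and $\widetilde b=-\nabla\widetilde U$ belong to $\mathcal B_K$, and drive both stationary solutions by the same noise. Their difference $\Delta=Y-\widetilde Y$ is stationary and continuously differentiable. Therefore
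\[
\E\big[\Delta_0\cdot(\nabla U(Y_0)-\nabla\widetilde U(\widetilde Y_0))\big]=-\tfrac12\tfrac{d}{dt}\E|\Delta_t|^2=0 .
\]
By uniform convexity, the expression in square brackets is at least
\[
U(Y_0)-U(\widetilde Y_0)+\widetilde U(\widetilde Y_0)-\widetilde U(Y_0)+K^{-1}|\Delta_0|^2 .
\]
The potentials cancel in expectation, because $Y_0$ and $\widetilde Y_0$ have the same law. So $Y=\widetilde Y$, and $b=\widetilde b$ holds $\pi$-almost everywhere. By Lemma \ref{l:gir}$(i)$ and continuity, it holds everywhere.
\end{proof}

For $d=1$ and $b(x)=-\lambda x$, $\lambda>0$, self-similarity gives $r(t)=V\rho(\lambda t)$. Here $V=\sigma^2H\Gamma(2H)\lambda^{-2H}$, and $\rho$ depends only on $H$.

\begin{lemma}\label{l:rho}
The function $\rho$ is smooth on $(0,\infty)$. For every $a>0$ there are $\lambda\ne\lambda'$ with $\rho(\lambda a)=\rho(\lambda'a)$. For any $\lambda\ne\lambda'$, the function $t\mapsto\rho(\lambda't)-\rho(\lambda t)$ has at most one positive zero, and this zero is simple.
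\end{lemma}

\begin{proof}
Taking covariances in $\dot Y+\lambda Y=\sigma\dot B$ gives $\lambda^2r-r''=\frac{\sigma^2}2(|t|^{2H})''$ in the sense of distributions. Thus
\[
\rho''=\rho+ct^{2H-2},\qquad t>0,
\]
with $c>0$, and $\rho$ is smooth. Near zero, $\rho$ is strictly convex and at most $\rho(0)$, so $\rho'<0$ there. By Lemma \ref{l:cov}$(ii)$, $\rho$ is eventually negative and tends to zero. Hence $\rho'$ has a first zero $t_*$. Moreover $\rho''\to0$, and so $\rho'\to0$ at infinity.

The function $y=\rho'$ satisfies $y''<y$, so it has no nonpositive local minimum. Since $y(t_*)=y(\infty)=0$, it follows that $y>0$ on $(t_*,\infty)$. Thus $\rho$ decreases on $(0,t_*)$ and increases afterwards, which gives the second statement.

Let $\lambda<\lambda'$. Any positive zero of $\rho(\lambda't)-\rho(\lambda t)$ lies in the interval where $\lambda t<t_*<\lambda't$. On that interval the derivative of this function is strictly positive.
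\end{proof}

\section{Examples}\label{s:ex}

\emph{Equidistant and renewal times.} The times $t_i=i\Delta$ are not $0$-thin. So $(b,\sigma,H)\in\mathcal P(0)$ can be estimated strongly consistently at every fixed step. The same holds for almost every realization of independent identically distributed positive gaps that are independent of $B$, even if their mean is infinite. Indeed, such a sequence has arbitrarily long runs of gaps in a fixed compact subset of $(0,\infty)$.

\emph{Growing gaps.} Let $t_i=i^\gamma$, $\gamma>0$. By Theorem \ref{t:iff}, consistent estimation on $\mathcal P(H_0)$, $H_0>0$, is possible if and only if $\gamma\le1+\frac1{4-4H_0}$. For $\gamma\le\frac54$, Theorem \ref{t:cons} gives one estimator for all $H\in(0,\frac12)$.

\emph{Finite sparse samples.} Take $N$ observations of the stationary solution at step $\Delta\ge1$. By Proposition \ref{p:tv}, two models related by \eqref{speed} are within $C(N\Delta^{4H-4})^{1/2}$ in total variation. They cannot be distinguished when $N=o(\Delta^{4-4H})$.

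\emph{Isolated pairs.} Consider the linear equation with known $H$ and the times $3^j$, $3^j+\ell_j$, $j\ge1$. If $\ell_j=1$, there is no consistent estimator of $\theta$, although infinitely many gaps equal $1$. So the assumption on the gaps in Theorem \ref{t:iff} cannot simply be dropped. If $\ell_j=1+j^{-\beta}$, $\beta>0$, then by Theorem \ref{t:ou} a consistent estimator exists if and only if $\beta\le\frac12$.

\emph{The estimator \eqref{lse}.} Let $\theta<0$, $\sigma=1$ and $m>1$. Twice the numerator of \eqref{lse} equals
\[
X_{n^{m-1}}^2-x_0^2-\sum_{k<n^m}(X_{(k+1)/n}-X_{k/n})^2 .
\]
By self-similarity and the ergodic theorem, the squared increments of $B$ sum to $n^{m-2H}(1+o_{\P}(1))$. Since $\sup_t\E X_t^2<\infty$, the squared drift increments sum to $O_{\P}(n^{m-2})$, and the denominator is $O_{\P}(n^{m-1})$. Hence $\widehat\theta_n(m)\to-\infty$ in probability. The sampling scheme itself is sufficient. It contains all integer times up to $n^{m-1}$, so Theorem \ref{t:ou}$(i)$ gives a strongly consistent estimator for all $\theta\in\R$ and $m>1$.

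\end{document}
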